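# Folded Local Hazard Plots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalised local hazard plot is approximately standard normal at each time point. Once parameters are estimated, however, the distribution of the whole curve depends on the model and on the censoring. We remove this dependence by folding the time axis, so that several time points are visited at once. For every $p$-parameter hazard model with a square integrable, non-vanishing score vector and nonsingular information, the limiting residual process is equivalent to at most $1+p(p-1)/2$ weighted observed-minus-expected curves along one folded axis, and these curves are independent Brownian bridges and Brownian motions. No integral transformation is involved, and the number is the best possible for curves on a common axis. Under smoothness conditions, curves computed from censored data converge over the whole axis in two cases. For two-parameter models with a monotone score ratio, such as the Weibull and the Gompertz, the fold is explicit. For models with any number of parameters and scores analytic in time, it is chosen from a vanishing fraction of the sample.

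**Key words:** *Brownian bridge, counting processes, estimated parameters, folding, goodness of fit, normalised local hazard plots*

## 1. Introduction and summary

This paper concerns plots for checking a parametric hazard model whose null distribution is known for the curve as a whole. Hjort and Lumley (1993), henceforth HL, divide a cumulative comparison of observed and expected failures by its estimated standard deviation. The resulting normalised local hazard (NLH) curve is nearly standard normal at each fixed time. What catches the eye, however, is its largest excursion. In their Remark 8A, HL find the limit of this maximum for one-parameter models: if the residuals are weighted with the score, the curve becomes a normalised Brownian bridge. With two or more parameters the limit generally depends on the model, the parameter and the censoring. This is the survival data form of the problem studied by Durbin (1973).

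There are several general remedies. One may simulate the limit for each data set, as in Lin, Wei and Ying (1993). One may apply the innovation transformation of Khmaladze (1981); see Andersen, Borgan, Gill and Keiding (1993, section VI.3.3). One may also use the unitary transformations of Khmaladze (2016), developed for counts by Algeri and Khmaladze (2024) and for point processes by Can, Khmaladze and Laeven (2026). Both transformations give standard limits without loss of information. But each increment of the transformed curve contains integrals of the residuals over a stretch of time, so that a misfit in one place can bend the curve in others. Hjort and Koning (2002) obtain independent bridges from plain score sums when information accumulates in fixed proportions. We show that plain weighted sums suffice in general, provided they are taken in the right order.

The framework is as follows. We observe $n$ i.i.d. pairs $(N_j,Y_j)$ on $(0,\tau)$, where $\tau\le\infty$. The counting process $N_j$ has at most one jump and intensity $Y_j(s)h(s,\theta)$, with $Y_j$ the at risk indicator and $\theta\in\mathbb R^p$. Write $N$ and $Y$ for the sums, and assume that $y(s)={\rm E}\,Y_j(s)$ and $h$ are positive. Put
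$$\mu(ds)=m(s)\,ds=y(s)h(s,\theta)\,ds,\qquad \psi(s,\theta)=\frac{\partial}{\partial\theta}\log h(s,\theta).$$
We assume throughout that $\Sigma=\int\psi\psi^{\rm t}d\mu$ is finite and nonsingular. Inner products and norms refer to $L^2(\mu)$, and $P$ is the projection on the span $\mathcal S$ of the components of $\psi$.

With $\hat\theta$ the maximum likelihood estimator, the residual process and its limit (Hjort 1990) are
$$R_n(f)=n^{-1/2}\int_0^\tau f(s)\{dN(s)-Y(s)h(s,\hat\theta)\,ds\},\qquad R(f)=W(f-Pf).\tag{1.1}$$
Here $W$ is centred Gaussian with ${\rm E}\,W(f)W(g)=\langle f,g\rangle$. The Type C plots of HL take $f=g\,1_{(0,t]}$ for a weight function $g$. We take $f=g\,1\{u\le v\}$ and plot against $v$, where $u$ is a function of time that need not be monotone.

The idea is easiest to see with two parameters. Let $e_1,e_2$ be an orthonormal basis of $\mathcal S$, and let
$$u(t)=\int_0^t e_1e_2\,d\mu\tag{1.2}$$
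be the accumulated cross-information. Since $u$ ends where it starts, $\int_{u\le v}e_1e_2\,d\mu=0$ for every $v$. Hence $R(e_11\{u\le v\})$ and $R(e_21\{u\le v\})$ are independent Brownian bridges, each in its own time scale. For the Weibull model $u$ first falls and then rises. Each step of the two curves thus involves two time points, and the residuals at both can be recovered.

Write $q_p=1+p(p-1)/2$. Our results are these.

* If $\psi\ne0$ almost everywhere, the process $R$ is equivalent to at most $q_p$ such curves on a common axis. They are independent, $p$ of them are Brownian bridges, and the others are Brownian motions. Each step involves at most $q_p$ time points (Theorem 1).
* For curves on a common axis the number $q_p$ cannot be lowered. Generic log-linear models with continuous regressors need all $q_p$ (Theorem 2).
* Under smoothness conditions, curves computed from data have such limits over the whole axis. This holds for two-parameter models with a monotone score ratio and, using a pilot subsample, for all models with analytic scores (Theorem 3).
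* No information about local alternatives is lost, and a misfit bends a curve only where the curve visits it (Theorem 4).

Section 2 constructs the folds and section 3 gives the lower bounds. Section 4 passes from the limit to data. Special models are treated in section 5 and detection power in section 6, and section 7 contains some further remarks.

## 2. Folding the time axis

**2.1. Standard and complete systems.** A *fold* is a real Borel function $u$ on $(0,\tau)$ whose level sets are null. It has at most $q$ *sheets* if it is at most $q$-to-one outside a null set. Let $\mu_v$ be the conditional distribution of $\mu$ given $u=v$. We call the points carrying it the *fibre* over $v$, and write ${\rm E}(\cdot\mid u)$ for the corresponding conditional expectation.

A *system* consists of a fold and weights $g_1,\dots,g_q$ of norm one. Its curves and their clocks are
$$B_i(v)=R(g_i1\{u\le v\}),\qquad c_i(v)=\int_{u\le v}g_i^2\,d\mu.\tag{2.1}$$
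The system is *standard* if the $B_i$ are independent and each is either a bridge, with covariance $c_i(v\wedge w)-c_i(v)c_i(w)$, or a motion, with covariance $c_i(v\wedge w)$. It is *complete* if every $R(f)$ lies in the closed linear span of the variables $B_i(v)$.

Let $\mathcal H_i$ be the closed span of the functions $g_i1\{u\le v\}$. It consists of all square integrable functions of the form $g_i\chi(u)$.

**Lemma 1.** *A system is standard and complete if and only if*

*(a) ${\rm E}(g_ig_j\mid u)=0$ for $i\ne j$;*

*(b) $p$ of the weights form a basis of $\mathcal S$;*

*(c) the spaces $\mathcal H_i$ span $L^2(\mu)$.*

*In that case the weights in (b) give the bridges, and $u$ has at most $q$ sheets.*

*Proof.* Suppose (a)–(c) hold. The $\mathcal H_i$ are then mutually orthogonal. On $\mathcal H_i$, the operator $P$ is the projection on $g_i$ if $g_i$ is one of the weights in (b), and is zero otherwise. This gives the covariances and the independence, and (c) gives completeness.

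Conversely, suppose the system is standard and complete. Let $e_1,\dots,e_p$ be an orthonormal basis of $\mathcal S$. Let $\nu_{ij}$ and $\beta_{ik}$ be the images under $u$ of the signed measures $g_ig_j\,d\mu$ and $g_ie_k\,d\mu$. The covariance of $B_i(v)$ and $B_j(w)$ is the distribution function of a signed measure on the plane, namely $\nu_{ij}$ placed on the diagonal, minus $\sum_k\beta_{ik}\otimes\beta_{jk}$. The $\beta_{ik}$ have no atoms, so the second term does not charge the diagonal. Independence therefore forces $\nu_{ij}=0$ for $i\ne j$, which is (a).

Let $\mathcal H$ be the sum of the $\mathcal H_i$. If $f$ is orthogonal to both $\mathcal H$ and $\mathcal S$, then $R(f)$ is uncorrelated with all the curves, so $f=0$ by completeness. Thus $\dim\mathcal H^\perp\le p$. But $\mathcal H^\perp$ is closed under multiplication by indicators of sets $\{u\in A\}$, and these split any non-zero function into arbitrarily many orthogonal non-zero pieces. This proves (c).

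Next,
$$\|P(g_i1\{u\le v\})\|^2=c_i(v)-{\rm Var}\,B_i(v).$$
For a motion this is zero, so $P\mathcal H_i=0$. For a bridge it is $c_i(v)^2$. Letting $v\to\infty$ shows that $g_i\in\mathcal S$, and the component along $g_i$ already has squared norm $c_i(v)^2$. Hence $P\mathcal H_i=\mathbb Rg_i$. Since $\mathcal S=P\mathcal H$, we have (b).

Finally, by (c), the indicator of each interval with rational endpoints has the form $\sum_i g_i\chi_i(u)$. For almost every $v$ the $q$ weights therefore span $L^2(\mu_v)$, so $\mu_v$ is carried by at most $q$ points. ∎

The task is thus to make the products $e_ie_j$ average to zero on every fibre while keeping the fibres small. Lyapunov's (1940) theorem provides nested sets over which the integrals vanish, but gives no control of the fibres. Representations of a mean-zero law in $\mathbb R^d$ as a mixture of mean-zero laws on $d+1$ points are classical; see Winkler (1988), and Pinelis (2009) for $d=1$. A plot needs more, since each time point must belong to just one fibre. Related non-randomised decompositions on the line are studied by Nutz, Wang and Zhang (2022).

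**2.2. Towers.** Call non-zero vectors $a_0,\dots,a_r$, $r\ge1$, a *circuit* if they satisfy exactly one linear relation up to scale, and all its coefficients are positive. Write $w(a)$ for the coefficients, scaled to sum to one. A circuit spans an $r$-dimensional space $V$, and any $r$ of its vectors are linearly independent.

A *template* in $V$ consists of convex polyhedral cones $C_0,\dots,C_r$, open in $V$, such that every choice of non-zero $a_k\in\bar C_k$ is a circuit. These cones are disjoint, and their closures contain no lines. Sufficiently narrow cones in $V$ around any circuit form a template.

Let $F:(0,\tau)\to\mathbb R^d$ be Lebesgue integrable and let $Q$ be a Borel set. Given a template in a subspace of $\mathbb R^d$, form the queues $Q_k=\{t\in Q:F(t)\in C_k\}$. We shall run through them simultaneously, at speeds that keep the accumulated integral of $F$ at zero. Define $X_k$ and $G_k$ by
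$$X_k(t)=\int_0^t|F|1_{Q_k}\,ds,\qquad G_k(X_k(t))=\int_0^tF1_{Q_k}\,ds.$$
Extend $G_k$ linearly to the whole line, with a fixed unit slope in $C_k$. All its difference quotients lie in the convex hull $D_k$ of the unit vectors of $\bar C_k$. This set is compact and does not contain zero.

By compactness, $(x_1,\dots,x_r)\mapsto\sum_{k\ge1}G_k(x_k)$ is a bi-Lipschitz map from $\mathbb R^r$ into $V$. Its image is closed, and open by invariance of domain, so it is onto. For each $x_0$ the equation
$$G_0(x_0)+\dots+G_r(x_r)=0\tag{2.2}$$
therefore has exactly one solution. The difference of two solutions is a multiple of $w(a)$ for some $a\in\prod_kD_k$, and on this compact set all coordinates of $w$ exceed some $\varepsilon>0$. Thus the solutions form a Lipschitz curve $x(v)$, parametrised by $v=\sum_kx_k$, with $x(0)=0$ and $\varepsilon\le x_k'\le1$.

Let $v^*$ be the largest $v$ such that $x_k(v)\le X_k(\tau)$ for all $k$, and put
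$$U_k(t)=x_k^{-1}(X_k(t))\wedge v^*,\qquad E_k=\{t\in Q_k:U_k(t)<v^*\}.$$
The sets $E_k$ with the maps $U_k$ form a *tower* of height $v^*$. Each $U_k$ is one-to-one on $E_k$ outside a null set, because the intervals where $X_k$ is constant meet $Q_k$ in a null set. By (2.2),
$$\sum_{k=0}^r\int_{E_k\cap\{U_k\le v\}}F\,ds=0\quad\text{for all }v.\tag{2.3}$$
The tower empties at least one queue, up to a null set. It has positive height if no queue is null.

**2.3. The folding theorem.**

**Lemma 2.** *If $F:(0,\tau)\to\mathbb R^d$ is integrable and $\int F\,ds=0$, then $\{F\ne0\}$ is a countable disjoint union of towers, up to a null set. Hence there is a fold with at most $d+1$ sheets such that $\int_{u\le v}F\,ds=0$ for all $v$.*

*Proof.* Take a maximal family of disjoint towers of positive height; it is countable. Suppose the remainder $Q$ of $\{F\ne0\}$ is not null. By (2.3), $\int_QF\,ds=0$. Let $K$ be the essential range of $F/|F|$ on $Q$, and $L$ its linear span.

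The convex cone generated by $K$ is all of $L$. Otherwise a non-zero linear functional on $L$ would be non-negative on $K$, and the zero integral would force it to vanish on $K$. Some finite set $K_0\subset K$ therefore generates $L$ as a cone. By Carathéodory's theorem, the negative of any element of $K$ is a positive combination of independent elements of $K$. So $K$ contains circuits. Choose one, $a_0,\dots,a_r$, with $r$ as large as possible, and let $V$ be its span.

We claim that all points of $K$ sufficiently near any $a_k$ lie in $V$. Suppose that points $a\in K\setminus V$ approach $a_0$, say. Carathéodory's theorem in $L/V$ gives $b_1,\dots,b_l\in K_0$, independent modulo $V$, with $l\ge1$, and $\gamma_i>0$ such that
$$a+\gamma_1b_1+\dots+\gamma_lb_l\in V.$$
Since $K_0$ is finite, the $\gamma_i$ tend to zero as $a\to a_0$. The displayed vector then tends to $a_0$, so it is eventually a combination of $a_1,\dots,a_r$ with strictly negative coefficients. Hence $a,b_1,\dots,b_l,a_1,\dots,a_r$ is a longer circuit, a contradiction.

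By the claim, a template in $V$ around $a_0,\dots,a_r$ has no null queue in $Q$. It yields a further tower, contradicting maximality. So $Q$ is null.

Now stack the towers: on sheet $k$ of tower $j$, let $u$ be $U_k$ plus the heights of the preceding towers. On $\{F=0\}$ put $u(t)=-t$. ∎

**Theorem 1.** *Suppose $\psi(s)\ne0$ for almost every $s$. Then there is a standard complete system with at most $q_p=1+p(p-1)/2$ curves. Any orthonormal basis $e_1,\dots,e_p$ of $\mathcal S$ may be taken as the weights of its bridges.*

*Proof.* Apply Lemma 2 to $F=fm$, where $f=(e_ie_j)_{i<j}$. Then ${\rm E}(e_ie_j\mid u)=0$ for $i\ne j$.

Consider a fibre in a tower with $r+1$ sheets. It has at most one point on each sheet, and $f$ has mean zero on it. Proper subsets of a circuit are independent, so the fibre has exactly $r+1$ points $t_0,\dots,t_r$, with masses
$$\mu_v\{t_k\}=w_k\big(f(t_0),\dots,f(t_r)\big).\tag{2.4}$$
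Let $p'$ be the number of $e_i$ that do not vanish identically on the fibre. The vectors $f(t_k)$ span $r$ dimensions and use only $p'(p'-1)/2$ coordinates, so $r\le p'(p'-1)/2$. The orthogonal complement of the $e_i$ in $L^2(\mu_v)$ thus has dimension
$$r+1-p'\le(p'-1)(p'-2)/2\le q_p-p.$$
On $\{F=0\}$ the fibres are single points, and the complement is zero because $\psi\ne0$.

On each fibre, apply the Gram–Schmidt procedure to the sheet indicators, after the $e_i$, and discard zero outputs. Let $g_{p+l}$ be the $l$th remaining unit vector, or zero if there is none. These functions are measurable, being formed from conditional expectations. Drop any that vanish almost everywhere and scale the others to norm one. Together with $g_i=e_i$ for $i\le p$, they are orthogonal on almost every fibre and span it. Conditions (a)–(c) of Lemma 1 follow. ∎

## 3. The number of sheets

We have $q_1=1$, $q_2=2$, $q_3=4$ and $q_4=7$. One might hope that a clever choice of basis would always reduce the number to $p$. It does not.

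**Theorem 2.** *Let $p\ge2$ and $\tau<\infty$, and consider the models $h(s,\theta)=\exp\{\theta^{\rm t}\psi(s)\}$.*

*(a) Let $\psi=(1,z)$. For all $z$ in a dense $G_\delta$ subset of $C([0,\tau],\mathbb R^{p-1})$, and for every $\theta$ and $y$, each standard complete system has at least $q_p$ curves.*

*(b) Let $M\ge(p^2+1)p(p-1)/2$. For Lebesgue almost every vector $\psi$ of polynomials of degree less than $M$, and for every $\theta$ and $y$, each standard complete system has more than $p(p-1)/4$ curves.*

*Proof.* Put $d=p(p-1)/2$. By Lemma 1, a standard complete system with $q$ curves supplies an invertible matrix $A$ with the following property. The components of $g=A\psi$ are orthogonal on almost every fibre, and the fibres have at most $q$ points.

(a) We use a category argument in the spirit of Mycielski (1964). Let $\Pi$ be a non-zero integer polynomial in $k$ vector variables, and let $l\ge1$. Let $O_{\Pi,l}$ consist of those $z$ for which there is a compact set $K_{\Pi,l}\subset[0,\tau]$, with complement of length less than $2^{-l}$, such that
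$$\Pi(z(t_1),\dots,z(t_k))\ne0$$
whenever the $t_i$ belong to $K_{\Pi,l}$ and are at least $1/l$ apart.

The set $O_{\Pi,l}$ is open, by compactness. It is also dense. Indeed, any continuous function can be approximated by one that is constant on each of finitely many disjoint closed intervals, shorter than $1/l$ and nearly covering $[0,\tau]$, and whose values there have algebraically independent coordinates.

By Baire's theorem the intersection of all the $O_{\Pi,l}$ is a dense $G_\delta$ set. Fix $z$ in it. By the Borel–Cantelli lemma, $T=\bigcap_\Pi\liminf_lK_{\Pi,l}$ has full measure. The coordinates of the points $z(t)$, $t\in T$, are algebraically independent over $\mathbb Q$.

Let $\mathbb K\subset\mathbb R$ be any finitely generated field, of transcendence degree $\kappa$. After deleting finitely many points of $T$, these coordinates are algebraically independent over $\mathbb K$. Otherwise there would be $\kappa+1$ disjoint finite sets of coordinates, each dependent over $\mathbb K$, and counting transcendence degrees would make their union dependent over $\mathbb Q$. In particular, a non-zero real polynomial in $z(t)$ vanishes only on a null set, so $\Sigma$ is nonsingular.

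Now let $\mathbb K$ be generated by the entries of $A$, and let $T'$ be what remains of $T$. The $d$ components of $f=(g_ig_j)_{i<j}$ are linearly independent polynomials in $z$, as one sees by homogenising. The determinant of $d$ values of $f$ is therefore a non-zero polynomial over $\mathbb K$. Hence the values of $f$ at any $d$ or fewer points of $T'$ are linearly independent. Almost every fibre lies in $T'$ and gives $f$ mean zero, so it has at least $d+1$ points. Thus $q\ge d+1=q_p$.

(b) Suppose $q\le d/2$. Each $g_i$ has finitely many zeros, so we can choose $J=p^2+1$ disjoint fibres on which the $g_i$ are non-zero and orthogonal. Let their sizes be $r_1,\dots,r_J$.

For these sizes, consider all choices of $\psi$, invertible $A$, distinct points and positive probability masses for which the components of $A\psi$ are linearly independent on each fibre. Orthogonality imposes $Jd$ equations. These have full rank as functions of $\psi$ alone: interpolation lets us vary the values of $A\psi$ at the chosen points freely, and the Gram map is a submersion at independent vectors. The solutions thus form a manifold of dimension
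$$pM+p^2+\sum_{j=1}^J(2r_j-1)-Jd\le pM+p^2-J<pM.$$
Its projection on the $pM$ coefficients of $\psi$ is null. There are finitely many choices of sizes, which completes the proof. ∎

## 4. Plots computed from data

**4.1. A convergence lemma.** Put
$$W_n(f)=n^{-1/2}\int f\{dN-Yh(s,\theta)\,ds\},\qquad \hat\mu(ds)=\hat m(s)\,ds=n^{-1}Y(s)h(s,\hat\theta)\,ds.$$
We use two regularity conditions.

**(R1)** $\sqrt n(\hat\theta-\theta)=\Sigma^{-1}W_n(\psi)+o_p(1)$.

**(R2)** There is a function $\Lambda\ge1$ with $\int\Lambda^4d\mu<\infty$ such that, for $\theta',\theta''$ in a ball around $\theta$,
$$h(s,\theta')\le\Lambda(s)h(s,\theta),\qquad|\psi(s,\theta')|\le\Lambda(s),\qquad|\psi(s,\theta')-\psi(s,\theta'')|\le\Lambda(s)|\theta'-\theta''|.$$

Since ${\rm E}|Y/n-y|\le2y$, dominated convergence gives
$$\int\Lambda^4|Y/n-y|\,h\,ds\to_p0,\qquad\text{and hence}\qquad\int\Lambda^2|\hat m-m|\,ds\to_p0.\tag{4.1}$$

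**Lemma 3.** *Assume (R1) and (R2). Let $u$ be a fold, and let random functions $u_n,g_n$ converge to $u,g$ in $\mu$-measure, in probability. Suppose that $|g_n|\le C\Lambda$ with probability tending to one, and that either*

*(i) $(u_n,g_n)$ is independent of the data, or*

*(ii) the sets $\{u_n\le v\}$ are intervals and $g_n=a_n^{\rm t}\psi(\cdot,\hat\theta)$, with $a_n=O_p(1)$.*

*Put $f_{n,v}=g_n1\{u_n\le v\}$ and $f_v=g1\{u\le v\}$. Then, uniformly in $v$,*
$$R_n(f_{n,v})=W_n(f_v-Pf_v)+o_p(1),\qquad\int f_{n,v}^2\,d\hat\mu=\|f_v\|^2+o_p(1).$$
*Moreover $W_n(f_v-Pf_v)$ converges weakly to $R(f_v)$ in the supremum norm, jointly for finitely many weights.*

*Proof.* The level sets of $u$ are null, so $\sup_v\|f_{n,v}-f_v\|\to_p0$. With (4.1) this gives the statement about the clocks.

By (R2), the remainder in the first-order expansion of $h(s,\hat\theta)$ is at most $\Lambda^3h\,|\hat\theta-\theta|^2$. Using (R1) and (4.1), we obtain $R_n(f)=W_n(f-Pf)+o_p(1)$, uniformly over $|f|\le C\Lambda$. Since $P$ has finite rank, it remains to study $W_n(f_{n,v})$.

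Now $W_n(f)$ is the difference of the empirical processes of $\int f\,dN_j$ and $\int fY_jh\,ds$. Both variables are monotone in $f$. The first has $L^2$ norm $\|f\|$, since there is at most one jump. Their difference is a martingale integral, also of norm $\|f\|$, so the second has norm at most $2\|f\|$. Brackets in $L^2(\mu)$ therefore give brackets for these variables.

A class $\{g1\{u\le v\}:v\in\mathbb R\}$ with $|g|\le C\Lambda$ has $\varepsilon$-bracketing number $O(\varepsilon^{-2})$, uniformly in $u$ and $g$. This proves the weak convergence (van der Vaart 1998, Theorem 19.5).

In case (i), condition on $(u_n,g_n)$. The differences $f_{n,v}-f_v$ have a fixed square integrable envelope, bracketing numbers $O(\varepsilon^{-4})$, and norms tending uniformly to zero. The bracketing maximal inequality (ibid., Lemma 19.34) gives $\sup_v|W_n(f_{n,v}-f_v)|\to_p0$.

In case (ii), consider the class of functions $a^{\rm t}\psi(\cdot,\theta')1_I$, with $a$ bounded, $\theta'$ near $\theta$ and $I$ an interval. By (R2) its bracketing numbers are polynomial. Asymptotic equicontinuity gives the same conclusion. ∎

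**4.2. Two constructions.** From now on $e$ denotes the Gram–Schmidt orthonormalisation of $\psi$ in $L^2(\mu)$, and $\hat e$ that of $\psi(\cdot,\hat\theta)$ in $L^2(\hat\mu)$. The first construction applies under the following condition.

**(M)** $p=2$ and, for parameters near $\theta$, $\psi_1$ is positive and $\psi_2/\psi_1$ is continuous and strictly increasing in time. The signs of the parameters may be changed to achieve this.

Under (M) we use all the data, the weights $\hat e_1,\hat e_2$, and
$$\hat u(t)=\int_0^t\hat e_1\hat e_2\,d\hat\mu.\tag{4.2}$$

The second construction applies under

**(G)** $p\ge2$, and every quadratic form in $\psi(s)$ vanishes either almost everywhere or only on a null set.

This holds whenever $\psi$ is analytic on $(0,\tau)$, and also for the models of Theorem 2(a). Set aside $n_0$ individuals, where $n_0\to\infty$ and $n_0/n\to0$. Compute $\tilde\theta,\tilde\mu,\tilde m,\tilde e$ from this pilot sample, and proceed in three steps.

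1. Consider the sets $\mathcal I$ of pairs $i<j$ for which the functions $\tilde e_i\tilde e_j/(1+|\tilde e|^2)$ have Gram determinant above $n_0^{-1/4}$ in $L^2(\tilde\mu)$. Take a largest one, breaking ties by a fixed rule. Put $d=|\mathcal I|$, $\tilde f=(\tilde e_i\tilde e_j)_{\mathcal I}$ and $\tilde F=\tilde f\tilde m$.
2. Go through a fixed list of all templates in $V=\mathbb R^d$ with rational generators. For each, build the tower of $\tilde F$ on the time points not yet used. Stack the towers to get $\tilde u$. Points never used receive weight zero and $\tilde u=0$.
3. Use $\tilde e_1,\dots,\tilde e_p$ as the first weights. Draw $d+1-p$ independent standard normal vectors in $\mathbb R^{d+1}$, once and for all. On each fibre, orthogonalise them successively against the preceding weights, using the masses (2.4) for $\tilde f$. Scale each non-zero result to Euclidean length one. These are the remaining weights.

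The process $R_n$ and the measure $\hat\mu$ are then computed from the other individuals. In either construction, scale the weights to norm one in $L^2(\hat\mu)$. Let $B_{n,i}$ and $\hat c_i$ be the versions of (2.1) formed with $R_n$, $\hat\mu$ and the estimated system.

**Theorem 3.** *Assume (R1), (R2), and either (M) or (G), and use the corresponding construction. Then $(B_{n,1},\dots,B_{n,q})$ converges weakly, in the supremum norm over the whole axis, to the curves of a standard complete system. The estimated clocks converge uniformly in probability. Under (M), $q=2$. Under (G), $q=d+1\le q_p$, where $d$ is the dimension of the span of the products $e_ie_j$, $i<j$, and the statement holds for almost every draw in step 3.*

**4.3. Proof under (M).** The product $e_1e_2$ is first negative and then positive. So (1.2) is a fold with two sheets, and its sublevel sets are intervals. The weights $e_1,e_2$ are non-zero and orthogonal on almost every fibre, so Lemma 1 applies. By (4.1), $|\hat e-e|\le o_p(1)\Lambda$, and $\hat u\to_pu$ uniformly. The sublevel sets of $\hat u$ are intervals too. Lemma 3(ii) finishes the proof. ∎

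**4.4. Proof under (G).** *Choice of constraints.* Pilot averages of $\int fY_jh\,ds$ with $|f|\le\Lambda^2$ have variance $O(1/n_0)$, by the bound in the proof of Lemma 3. With (R1) and (R2) this gives $|\tilde e-e|\le O_p(n_0^{-1/2})\Lambda$. The functions in step 1 are bounded Lipschitz functions of $\tilde e$, so the Gram determinants are estimated with error $O_p(n_0^{-1/2})$.

With probability tending to one, $\mathcal I$ is therefore a fixed set indexing a basis $f$ for the span of the products, and $\tilde F\to_pF=fm$ in $L^1$. By (G), $F$ lies in any given linear hyperplane only on a null set, and every $e_i$ is non-zero almost everywhere.

*The limiting system.* Apply step 2 to $F$, and suppose the unused set is not null. The proof of Lemma 2 gives a circuit in the essential range of $F/|F|$ on that set, whose span contains $F$ on a set of positive measure. This span must be $\mathbb R^d$. Some listed template then has no null queue in the unused set. This is impossible, since one of its queues was emptied when its turn came. Hence the towers cover almost every time point.

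The fibres have $d+1$ points, and the $e_i$ are non-zero and orthogonal on them. By Fubini's theorem, almost every draw in step 3 completes the $e_i$ to a basis on almost every fibre. The resulting system is standard and complete by Lemma 1.

*Convergence of the fold.* Passing to subsequences, it suffices to consider deterministic sequences with $F_n\to F$ in $L^1$ and $e_n\to e$ pointwise. We show by induction along the list that each tower converges.

Suppose the unused sets converge in measure. Then so do the queues, because $F$ avoids the faces of the cones almost everywhere. It follows that $X_{n,k}\to X_k$ uniformly, and that the 1-Lipschitz functions $G_{n,k}$ converge to $G_k$ locally uniformly. The curves $x_n$ are equicontinuous, and the solution curve of (2.2) is unique, so $x_n\to x$ locally uniformly. Since all slopes are at least $\varepsilon$, we get $v_n^*\to v^*$, and $U_{n,k}\to U_k$ uniformly. The equality $X_k(t)=x_k(v^*)$ holds only on a null subset of $Q_k$, so $E_{n,k}\to E_k$ in measure. This completes the induction. Finitely many towers cover all but an arbitrarily small $\mu$-measure, so $u_n\to u$ in $\mu$-measure.

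*Convergence of the weights.* We use the following consequence of Lusin's theorem. Let $T_n\to T$ in measure on a finite measure space. Suppose the distributions of the $T_n$ have uniformly integrable densities, apart from masses tending to zero. If $\rho_n\to\rho$ locally in Lebesgue measure, then $\rho_n(T_n)\to\rho(T)$ in measure.

Fix a tower, and let $t_{n,k}(v)=U_{n,k}^{-1}(v)$ be the points of the fibre at height $v$. They converge for almost every $v<v^*$. Under Lebesgue measure in $v$, they have densities at most $|F_n|/\varepsilon$. Hence $e_n(t_{n,k}(v))\to e(t_k(v))$ in measure.

By (2.4), the outputs of step 3 are functions of these $d+1$ values of $e$, and they are continuous at almost every limiting fibre. They therefore converge in measure as functions of $v$. Under the measure $|F_n|\,ds$ on $E_{n,k}$, the variable $U_{n,k}$ has density $x_{n,k}'\le1$. A second application of the same fact shows that the outputs converge in measure as functions of time.

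These weights are bounded by one, and the $\tilde e_i$ are bounded by $C\Lambda$ with probability tending to one. Lemma 3(i) applies before the final scaling, and the scaling constants converge in probability. ∎

**4.5. Normalised curves.** The *folded NLH curves* are
$${\rm NLH}_i=\frac{B_{n,i}}{\{\hat c_i(1-\hat c_i)\}^{1/2}}\quad(i\le p),\qquad{\rm NLH}_i=\frac{B_{n,i}}{\hat c_i^{1/2}}\quad(i>p).$$
Let $0<b_1<b_2<1$, and let $W^0$ be a standard Brownian bridge. Under the conditions of Theorem 3, for $i\le p$,
$$\sup_{b_1\le\hat c_i(v)\le b_2}|{\rm NLH}_i(v)|\to_d\max_{b_1\le c\le b_2}\frac{|W^0(c)|}{\{c(1-c)\}^{1/2}},$$
and the limits for different curves are independent. This is the distribution that HL obtained for one parameter. With $b_1=0.1$ and $b_2=0.9$, the approximation of Miller and Siegmund (1982) gives an upper 5% point of about 3.05 for one curve, and about 3.29 for two curves jointly.

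## 5. Special models

**5.1. Weibull, Gompertz and simple frailty.** Let $h=\lambda h_0(s,\beta)$, and put $x(s)=\partial\log h_0/\partial\beta$. Up to additive constants, $x$ equals $\log s$ for the Weibull, $s$ for the Gompertz, and $-s/(1+\beta s)$ for the frailty model $\lambda/(1+\beta s)$. So (M) holds. For positive parameters and random right censoring, (R2) holds on the whole half line. Suitable envelopes are, respectively, multiples of $(s^\eta+s^{-\eta})(1+|\log s|)$, $(1+s)e^{\eta s}$ and 1, with $\eta$ small.

Evaluate $x$ at $\hat\beta$ and let $\bar x$ be its $\hat\mu$-average. The fold pairs an early time $t$ with the later time $t'$ for which
$$\int_t^{t'}\{x(s)-\bar x\}Y(s)h(s,\hat\theta)\,ds=0.$$
Let $O$ and $E$ be the observed and expected numbers of failures in $[t,t']$. As this interval grows, the first curve is simply
$${\rm NLH}_1=\frac{O-E}{[E\{1-E/N(\tau)\}]^{1/2}}.\tag{5.1}$$
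The second uses the same intervals, with residuals weighted by $x-\bar x$.

**5.2. Log-polynomial hazards.** Suppose $\log h$ is a polynomial of degree $p-1$ in $s$ or in $\log s$. The products $e_ie_j$, $i<j$, are mean-zero polynomials, and each degree from 1 to $2p-3$ occurs. So (G) holds with $d=2p-3$, and $2p-2$ curves suffice. The three-parameter model in section 3.8 of HL needs at most four.

## 6. Detection power

Let the true hazard be $h(s,\theta)\{1+\phi_n(s)/\sqrt n\}$, where $\phi_n\to\phi$ in $L^2(\mu)$ and the censoring is noninformative.

**Theorem 4.** *Under the conditions of Theorem 3, the curves converge to $B_i+a_i$, where the drifts start at zero and satisfy*
$$\frac{da_i}{dc_i}(v)=\frac{{\rm E}(g_i\phi\mid u=v)}{{\rm E}(g_i^2\mid u=v)}-\langle g_i,\phi\rangle1\{i\le p\},\qquad\sum_{i=1}^q\int\Big(\frac{da_i}{dc_i}\Big)^2dc_i=\|\phi-P\phi\|^2.\tag{6.1}$$
*Suppose in addition that $h=\lambda h_0(s,\beta)$ satisfies (M), that the fold is (4.2), and that $\phi$ is a convex function of $x$. Then $a_1$ is a convex function of its clock and vanishes at both ends. Among all folds whose constant-weight curve is a Brownian bridge under the model, this fold gives the lowest drift at every clock value.*

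*Proof.* A Taylor expansion shows that the log-likelihood ratio is $W_n(\phi)-\frac12\|\phi\|^2+o_p(1)$. Le Cam's third lemma and Lemma 3 give
$$a_i(v)=\langle g_i1\{u\le v\},\phi-P\phi\rangle.$$
The slope formula follows from Lemma 1(a). The function $g_i\,(da_i/dc_i)(u)$ is the projection of $\phi-P\phi$ on $\mathcal H_i$, so Parseval's identity gives the second formula.

For the last part, each fibre consists of two points on which $x$ has its overall $\mu$-mean $\bar x$. Thus ${\rm E}(\phi\mid u=v)$ is the height at $\bar x$ of the chord of $\phi$ through these points. This height is nondecreasing as the points move apart, which proves convexity.

The comparison is Markov's classical argument from moment theory; see Karlin and Studden (1966). Let $A$ be a sublevel set of a competing fold. The variance identity in the proof of Lemma 1 shows that $P1_A$ is constant, so $\int_A(x-\bar x)\,d\mu=0$. Let $I$ be our interval of the same mass, and let $\ell$ be the chord of $\phi$ through its endpoints. Then $\int_A\ell\,d\mu=\int_I\ell\,d\mu$. Since $\phi-\ell$ is non-positive on $I$ and non-negative elsewhere, $\int_I\phi\,d\mu\le\int_A\phi\,d\mu$. ∎

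Three consequences help in reading the plots. First, every local departure outside $\mathcal S$ gives some curve a non-zero drift, and the total signal is preserved.

Second, suppose $\phi$ agrees with an element of $\mathcal S$ outside a set $D$. By (6.1), each drift is a straight line in its clock wherever the fibres avoid $D$. A bend in the drift of $B_{n,i}$ therefore points to at most $q$ places on the time axis.

Third, against convex departures, the count curve (5.1) crosses any given lower boundary with at least the limiting probability of any other Brownian bridge count curve. For concave departures the same holds with upper boundaries. A Makeham constant added to an increasing Gompertz hazard has $\phi$ proportional to $e^{-\beta s}$, which is convex, and gives a bowl-shaped drift. The hidden gamma frailty of HL, section 5.2, has $\phi$ proportional to minus the cumulative hazard. This is concave in $x$ for the Weibull and the increasing Gompertz, and gives an arch. These shapes hold whatever the censoring.

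## 7. Concluding remarks

**7A. Regression and multi-state models.** Every atomless finite measure on a standard Borel space is isomorphic to Lebesgue measure on an interval. Theorem 1 therefore applies unchanged to limits of the form (1.1) in which the argument is time together with a covariate value or a transition type. This includes parametric Cox regression.

**7B. The semiparametric Cox model.** After standardising the total information to the identity, the Cox score process has a limit of the form $Z(A)-I(A)Z((0,\tau))$. Here $Z$ is a vector white noise with covariance measure $I$. Apply Lemma 2 to the off-diagonal entries of the density of $I$. Then $I(\{u\le v\})$ is diagonal, so the $p$ folded limit curves are independent bridges, however the covariate correlations change over time.

**7C. Chi-squared tests.** For the models of 5.1, divide the folded axis into $k$ cells with fixed positive shares of the expected failures. By Theorem 3, Pearson's $\sum(O-E)^2/E$, computed with the ordinary maximum likelihood estimator, tends to $\chi^2_{k-1}$. The extra term of the kind found by Chernoff and Lehmann (1954) is removed by the choice of cells.

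**7D. Limits of the results.** Theorem 2 concerns curves on a common axis; we do not know whether separate folds for separate curves can have fewer sheets. Remarks 7A and 7B are statements about limit processes only. For three or more parameters the fold may have infinitely many pieces, and is harder to read than (5.1). We claim no general power advantage over Khmaladze's transformations, and we have not studied small-sample accuracy.
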